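\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\conv}{co}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Ex}{\mathbb E}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{assumptionB}{Assumption \(B\)}
\newtheorem*{assumptionC}{Assumption \(C\)}
\setlist[enumerate]{label={(\roman*)},itemsep=1pt,topsep=3pt}

\begin{document}
\title{When the Ability to Learn Can Be Tested}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whitmeyer and Zhang give a sufficient condition for a contract to attract every expert who can acquire information and to repel, at some belief, a charlatan who cannot. We find the necessary and sufficient condition in their model. When information is costly, the same condition remains exact even if the charlatan can run all of the expert's experiments at an arbitrarily small markup. When the expert's experiments are continuous and his costs are finite, continuous, and concave in the prior, we characterize screening against a charlatan with any learning technology.
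\end{abstract}

\section{Introduction}

How much better than a charlatan must an expert be before a contract can tell them apart? \citet{wz} propose that what marks an expert is his ability to learn. In their model, Alice offers Bob a contract whose transfers depend on his report and on an outcome. She knows neither his prior over models of that outcome nor whether he can run experiments before reporting. The contract \emph{screens} if experts accept it whatever their prior and a charlatan strictly rejects it at some prior. Their main theorem uses a falsification contract, in which Bob is paid up front, rules out one outcome, and is fined if it occurs. Such a contract screens if the experts who are most exposed to the fine can lower its probability by a fixed amount at a bounded cost.

That theorem leaves two natural cases open. First, suppose Bob is asked about a rare side effect of a drug. The same outcome is then the least likely one under every model, so no experiment changes what he rules out, and the condition fails even if he can learn the true model for free. Second, suppose the charlatan can commission the same studies as the expert and merely pays more for them. Whitmeyer and Zhang extend their theorem to charlatans whose experiments are markedly less useful than the expert's, but not to this one.

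We settle both cases. Theorem~\ref{thm:main} shows that a charlatan who cannot learn can be screened if and only if, near some belief about the outcome, every expert can move his belief by a fixed amount at a bounded cost. The location of that belief and the direction of the movement are irrelevant. Whenever any contract screens, so does a falsification contract whose fine depends on the outcome ruled out. We also determine how large a payment Alice must be prepared to make. None of this restricts the expert's experiments or costs.

Theorem~\ref{thm:markup} shows that the same condition delivers much more. Suppose information is costly, in the sense that experiments of vanishing cost have a vanishing effect on beliefs. Then Alice can screen a charlatan who has \emph{all} of the expert's experiments at an arbitrarily small markup exactly when she can screen one who cannot learn at all. The size of the expert's advantage can affect how many charlatans reject, but it does not affect whether screening is possible.

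Theorem~\ref{thm:general} lets the charlatan have any technology. It assumes that the expert's experiments are continuous in the model and that his costs are finite, continuous, and concave in the prior. A charlatan can then be made to reject if and only if the expert has a single way of learning and reporting that the charlatan cannot imitate as cheaply. With linearly independent models and one finite experiment for each type, the charlatan's being free, this is the failure of Blackwell dominance.

\subsection{Related Literature}

The closest paper is \citet{wz}, from which we take the model, the definition of screening, and the idea of raising the stakes until learning pays. They point out that their result establishes sufficiency only. Falsification contracts come from \citet{os11}. When experts know the model and do not learn, \citet{os07} prove that screening is impossible, and \citet{babaioff} restore it when the uninformed belief lies outside the set of distributions an expert might know. Such a gap is necessary here too, but we show that it is not sufficient.

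Our contracts are related to optimal scoring rules for information acquisition. That a value function should be a cone with its tip at the prior is an idea found in \citet{hartline} for bounded scores and in \citet{pw} under limited liability; \citet{chenyu} study a designer with partial knowledge of the agent's information. Proposition~\ref{prop:limits}(ii) applies this idea with a ceiling on payments. \citet{bo} and \citet{yoder} contract with researchers whose costs are private but whose prior is common, and \citet{zou} procures verifiable evidence from an expert whose prior is private. In our problem both the technology and the prior are private, so a charlatan's confidence can make up for his higher cost.

Finally, Theorem~\ref{thm:general} rests on a separation argument of the kind used by \citet{blackwell} to compare experiments, by \citet{hk} to characterize implementable actions, and by \citet{ddmo} to recover information costs from the values of menus. We combine it with a minimax argument in the manner of \citet{fan}, which lets one contract serve all expert priors at once.

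\section{Model and Results}

We work in the model of \citet{wz}. The outcome lies in \(\Omega=\{\omega_1,\ldots,\omega_n\}\), with \(n\geq2\). It is drawn from an unknown model \(\tau\) in a closed set \(T\subseteq\Delta(\Omega)\) that has at least two elements. A prior \(Q\in\Delta(T)\) yields the belief \(\mu(Q)\coloneqq\int\tau\dd Q(\tau)\) about the outcome, and these beliefs fill out \(D\coloneqq\conv(T)\). We discard outcomes that are impossible under every model, so the set \(D^+\) of full-support beliefs in \(D\) is dense in \(D\). Priors carry the weak topology. Distances between beliefs are in total variation, \(\|\mu-\nu\|\coloneqq\frac12\sum_i|\mu_i-\nu_i|\).

An expert's prior may be any element of \(\mathcal Q\), the set of priors that are not point masses. His \emph{technology} consists of a set \(\mathcal E\) of experiments and costs \(C(E,Q)\in[0,\infty]\). An experiment \(E=(S,\chi)\) draws a signal \(s\) from a Markov kernel \(\chi(\cdot\mid\tau)\), independently of the outcome given \(\tau\). We write \(\mu^s\) for the posterior belief about the outcome and \(\Ex_{E,Q}\) for expectations. Every technology includes the null experiment, which is uninformative and free.

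A contract \(G=(M,t)\) has a nonempty compact metric space \(M\) of messages and a continuous transfer \(t\colon M\times\Omega\to\mathbb R\). Bob is risk neutral and gets zero if he rejects. If he accepts, he privately runs an experiment, sends a message, and is paid once the outcome is seen. Reporting optimally at belief \(\mu\) is worth
\[
v_G(\mu)\coloneqq\max_{m\in M}\sum_i\mu_i\,t(m,\omega_i).
\]
This function is convex. With \(R\coloneqq\max t-\min t\), it satisfies
\begin{equation}\label{eq:lip}
|v_G(\mu)-v_G(\nu)|\leq R\,\|\mu-\nu\|.
\end{equation}
The expert's gross payoff from \(E\) and his value from accepting are
\[
V_G(E,Q)\coloneqq\Ex_{E,Q}\,v_G(\mu^s),\qquad
W_G(Q)\coloneqq\sup_{E\in\mathcal E}\{V_G(E,Q)-C(E,Q)\}.
\]

A charlatan may hold any prior \(P\in\Delta(T)\). His value \(\widehat W_G(P)\) is defined in the same way from his own technology. Until Section~\ref{sec:learn} he has only the null experiment, so that \(\widehat W_G(P)=v_G(\mu(P))\).

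\begin{definition}
A contract \(G\) is \emph{acceptable} if \(W_G(Q)\geq0\) for every \(Q\in\mathcal Q\). It \emph{screens charlatans} if, in addition, \(\widehat W_G(P)<0\) for some \(P\in\Delta(T)\).\footnote{It makes no difference to require that each expert attain a nonnegative payoff. Adding a small constant to \(t\) makes every expert's value strictly positive and preserves strict rejection.}
\end{definition}

\subsection{Limits of General Contracts}

A \emph{falsification contract} \((u,d,\nu)\) is given by \(u\geq0\), \(d>0\), and a full-support \(\nu\in\Delta(\Omega)\). Bob receives \(u\), names an outcome \(\omega_i\), and is fined \(d/\nu_i\) if it occurs. The contracts of \citet{wz} are those with equal fines, that is, with \(\nu\) uniform. At belief \(\mu\), the contract is worth
\[
u-d\min_i\frac{\mu_i}{\nu_i}=u-d+d\,r_\nu(\mu),
\qquad\text{where}\quad r_\nu(\mu)\coloneqq1-\min_i\frac{\mu_i}{\nu_i}.
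\]
The function \(r_\nu\) is the separation distance of \citet{ad}. Summing the inequalities \(\nu_i-\mu_i\leq r_\nu(\mu)\nu_i\) over those \(i\) with \(\nu_i\geq\mu_i\) gives the familiar bound
\begin{equation}\label{eq:sep}
\|\mu-\nu\|\leq r_\nu(\mu)\leq1.
\end{equation}

\begin{proposition}\label{prop:limits}~
\begin{enumerate}
\item If \(G\) is acceptable, then \(v_G(\tau)\geq0\) for every \(\tau\in T\). In particular, no contract screens charlatans when \(T\) is convex.
\item If \(G\) screens charlatans and its largest transfer is \(u\), then some falsification contract \((u,d,\nu)\) with \(\nu\in D^+\) screens charlatans.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), take another model \(\tau'\) and let \(Q\) put weight \(x\in(0,1)\) on \(\tau'\) and the rest on \(\tau\). By the convexity of \(v_G\), no experiment is worth more than learning the model, so
\[
0\leq W_G(Q)\leq(1-x)v_G(\tau)+xv_G(\tau').
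\]
Let \(x\to0\). If \(T\) is convex, then \(D=T\), and so no charlatan strictly rejects.

For (ii), note that \(u\geq0\) by (i). By continuity, \(v_G(\nu)<0\) for some \(\nu\in D^+\). Set \(d=u-v_G(\nu)\). For any message \(m\), the vector with entries \(z_i=u-t(m,\omega_i)\) is nonnegative and satisfies \(\nu\cdot z\geq d\). Hence, for every \(\mu\),
\[
\mu\cdot z\geq\Bigl(\min_i\frac{\mu_i}{\nu_i}\Bigr)\,\nu\cdot z\geq d\min_i\frac{\mu_i}{\nu_i}.
\]
It follows that \((u,d,\nu)\) is worth at least \(v_G(\mu)\) at every \(\mu\), so it is acceptable. At \(\nu\) it is worth \(u-d=v_G(\nu)<0\).
\end{proof}

Part (i) extends to every contract an observation that \citet{wz} make about their own condition: an expert who is nearly sure of a model has almost nothing to learn. Part (ii) says that, given a ceiling on what Alice pays, richer contracts do not help her screen.

\subsection{Learning and Screening}

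Let \(\alpha\coloneqq\max_{\mu\in D}\min_i\mu_i\). Assumption \(A\) of \citet{wz} asks for \(\varepsilon,\eta>0\) and \(K<\infty\) with the following property: each \(Q\in\mathcal Q\) with \(\min_i\mu_i(Q)\geq\alpha-\eta\) has an experiment that costs at most \(K\) and lowers the expectation of \(\min_i\mu_i\) by at least \(\varepsilon\). Their Theorem~1 states that a falsification contract with equal fines then screens charlatans. We measure an experiment instead by how far it moves the expert's belief,
\[
J(E,Q)\coloneqq\Ex_{E,Q}\,\|\mu^s-\mu(Q)\|.
\]

\begin{assumptionB}
For some \(\nu\in D\), \(\varepsilon,\eta>0\), and \(K\in\mathbb R_+\), each \(Q\in\mathcal Q\) with \(\|\mu(Q)-\nu\|\leq\eta\) has an experiment \(E\in\mathcal E\) with \(J(E,Q)\geq\varepsilon\) and \(C(E,Q)\leq K\).
\end{assumptionB}

Since \(\mu\mapsto\min_i\mu_i\) is \(1\)-Lipschitz, Assumption \(A\) implies Assumption \(B\) at any \(\nu\) that attains \(\alpha\).

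For example, suppose the expert can observe one independent draw from \(\tau\), at a cost that is bounded across priors. For this experiment,
\[
J(E,Q)=\frac12\sum_{i,j}\bigl|\operatorname{Cov}_Q(\tau_i,\tau_j)\bigr|
\geq\frac12\min_{\tau\in T}\sum_i\bigl(\tau_i-\mu_i(Q)\bigr)^2.
\]
The right side is bounded away from zero when \(\mu(Q)\) is near a point of \(D\setminus T\). Thus Assumption \(B\) holds for every nonconvex \(T\). It holds, in particular, when there are two outcomes and the first has probability either \(0.1\) or \(0.3\). In that case Assumption \(A\) fails. Indeed, every contract with equal fines has a value that is affine on \(D\), so by Proposition~\ref{prop:limits}(i) none of them screens.

For \(\nu\in D^+\) and \(d>0\), define
\[
g_\nu(d)\coloneqq\inf_{Q\in\mathcal Q}\,\sup_{E\in\mathcal E}\bigl\{d\,\Ex_{E,Q}\,r_\nu(\mu^s)-C(E,Q)\bigr\}\in[0,d].
\]
Under \((u,d,\nu)\), the infimum of the experts' values is \(u-d+g_\nu(d)\), and the lowest charlatan value is \(u-d\). Therefore,
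\begin{equation}\label{eq:screen}
(u,d,\nu)\text{ screens charlatans}\quad\Longleftrightarrow\quad0<d-u\leq g_\nu(d).
\end{equation}

\begin{theorem}\label{thm:main}
Suppose the charlatan cannot learn. The following are equivalent.
\begin{enumerate}
\item Some contract screens charlatans.
\item Assumption \(B\) holds.
\item Some falsification contract screens charlatans.
\end{enumerate}
Moreover, the infimum of the largest transfer over all screening contracts is
\[
u^*\coloneqq\inf\{d>0\colon g_\nu(d)>0\text{ for some }\nu\in D^+\}.
\]
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). Suppose (i) holds, with \(G\) acceptable and \(v_G(\nu)=-3\zeta<0\) for some \(\nu\in D\). The transfer is not constant, so \(R>0\). Take \(Q\in\mathcal Q\) with \(\|\mu(Q)-\nu\|\leq\zeta/R\). By \eqref{eq:lip}, \(v_G(\mu(Q))\leq-2\zeta\). Since \(W_G(Q)\geq0\), some \(E\) has \(V_G(E,Q)-C(E,Q)\geq-\zeta\). Using \eqref{eq:lip} again,
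\[
\zeta+C(E,Q)\leq V_G(E,Q)-v_G(\mu(Q))\leq R\,J(E,Q)\leq R.
\]
This gives (ii) with \(\varepsilon=\eta=\zeta/R\) and \(K=R\).

Suppose (ii) holds. After moving \(\nu\) slightly and shrinking \(\eta\), we may assume that \(\nu\in D^+\) and \(\eta\leq\varepsilon/2\). If \(\|\mu(Q)-\nu\|>\eta\), then \eqref{eq:sep} gives \(r_\nu(\mu(Q))>\eta\) without any learning. Otherwise, the experiment in Assumption \(B\) satisfies
\[
\Ex_{E,Q}\,r_\nu(\mu^s)\geq\Ex_{E,Q}\,\|\mu^s-\nu\|\geq J(E,Q)-\eta\geq\varepsilon/2.
\]
So \(g_\nu(d)\geq\min\{d\eta,\,d\varepsilon/2-K\}>0\) whenever \(d>2K/\varepsilon\). By \eqref{eq:screen}, the payment \(u=d-g_\nu(d)/2>0\) gives (iii).

The same choice of \(u\) screens whenever \(g_\nu(d)>0\), and its largest transfer is \(u<d\). The infimum is therefore at most \(u^*\). Conversely, let a screening contract have largest transfer \(u\). Proposition~\ref{prop:limits}(ii) and \eqref{eq:screen} give \(\nu\in D^+\) and \(d>u\) with \(g_\nu(d)\geq d-u\). Because \(r_\nu\leq1\), every \(d'\in(u,d]\) has \(g_\nu(d')\geq g_\nu(d)-(d-d')\geq d'-u>0\). Hence \(u^*\leq u\).
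\end{proof}

The fines are set so that a forecaster with belief \(\nu\) is indifferent among all announcements. Any movement away from \(\nu\) then makes some announcement cheaper, so information of every kind has value. Equal fines create this indifference only at the uniform distribution, which need not be a belief at which experts can learn.

A gap in \(T\) does not by itself permit screening. Suppose the first of two outcomes has probability \(1/4\), \(1/2\), or \(3/4\), and the expert's only informative experiment reveals, for free, whether it is \(1/2\). Experts whose priors are supported on the other two models learn nothing, and their beliefs are dense in \(D\). Assumption \(B\) fails, so no contract screens.

\subsection{Screening When Both Types Learn}\label{sec:learn}

We begin with a charlatan who differs from the expert only in what he pays. A \emph{markup} is a continuous function \(\phi\colon\mathbb R_+\to\mathbb R_+\) with \(\phi(0)=0\) and \(\phi(c)>c\) for \(c>0\); we set \(\phi(\infty)=\infty\). A \emph{\(\phi\)-charlatan} with prior \(P\) can run any \(E\in\mathcal E\) at cost \(\phi(C(E,P))\). The leading case is \(\phi(c)=\lambda c\), with \(\lambda>1\) as close to one as we like.

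We say that \emph{information is costly} if, for every \(Q\in\mathcal Q\) and every sequence of experiments with \(C(E_k,Q)\to0\), we have \(J(E_k,Q)\to0\). This holds when informative experiments carry a common positive fixed cost. By Pinsker's inequality, it also holds when the cost is the mutual information between the signal and the model.

\begin{theorem}\label{thm:markup}~
\begin{enumerate}
\item If \(\phi\)-charlatans can be screened for one markup \(\phi\), then they can be screened for each markup.
\item Suppose information is costly, and let \(\phi\) be any markup. Some contract screens \(\phi\)-charlatans if and only if Assumption \(B\) holds. In that case a falsification contract does, and under Assumption \(A\) its fines can be taken equal.
\end{enumerate}
\end{theorem}

\begin{proof}
For a contract \(G\) and \(\beta\geq1\), define
\begin{align*}
h(\beta)&\coloneqq\inf_{Q\in\mathcal Q}\,\sup_{E\in\mathcal E}\{V_G(E,Q)-\beta\,C(E,Q)\},\\
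\widehat h(\beta)&\coloneqq\inf_{Q\in\mathcal Q}\,\sup_{E\in\mathcal E}\{V_G(E,Q)-\beta\,\phi(C(E,Q))\}.
\end{align*}
Both lie between \(\min t\) and \(\max t\). In both suprema we may ignore experiments with \(C(E,Q)>R\), which do worse than the null experiment. We claim that \(\phi\)-charlatans can be screened if and only if
\begin{equation}\label{eq:drop}
h(\overline\beta)<h(1)\quad\text{for some contract \(G\) and some \(\overline\beta>1\).}
\end{equation}
As \eqref{eq:drop} does not involve \(\phi\), the claim proves (i).

Suppose \(G\) screens \(\phi\)-charlatans, with \(\widehat W_G(P)=-2\zeta<0\). By Proposition~\ref{prop:limits}(i), \(P\in\mathcal Q\). Since \(\phi\) is continuous and \(\phi(0)=0\), there is \(\overline\beta>1\) with \(\phi(c)\leq\zeta+\overline\beta c\) on \([0,R]\). Then \(h(\overline\beta)\leq\widehat W_G(P)+\zeta<0\leq h(1)\).

Now suppose \eqref{eq:drop} holds, and pick \(\zeta>0\) with \((\overline\beta-1)\zeta<h(1)-h(\overline\beta)\). The function \(\phi(c)-c\) is nonnegative, and it is bounded away from zero for \(\zeta\leq c\leq R\). So, for a large integer \(N\) and \(\theta=(\overline\beta-1)/N\), we have \(\phi(c)-c\geq\theta(c-\zeta)\) on \([0,R]\). For \(\beta\geq1\) and \(c\in[0,R]\), it follows that \(\beta\phi(c)\geq(\beta+\theta)c-\theta\zeta\). Hence
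\begin{equation}\label{eq:shift}
\widehat h(\beta)\leq h(\beta+\theta)+\theta\zeta.
\end{equation}
The \(N\) differences \(h(\beta)-h(\beta+\theta)\), for \(\beta=1,1+\theta,\ldots,\overline\beta-\theta\), add up to \(h(1)-h(\overline\beta)>N\theta\zeta\). One of them exceeds \(\theta\zeta\), and at that \(\beta\), \eqref{eq:shift} gives \(\widehat h(\beta)<h(\beta)\). Choose \(k\) strictly between these numbers and replace the transfer \(t\) by
\begin{equation}\label{eq:rescale}
(t-k)/\beta.
\end{equation}
Every expert's value is now at least \((h(\beta)-k)/\beta>0\). The infimum of the charlatan's values over \(\mathcal Q\) is \((\widehat h(\beta)-k)/\beta<0\). This proves the claim.

For (ii), a contract that screens \(\phi\)-charlatans also screens charlatans who cannot learn, so Assumption \(B\) is necessary by Theorem~\ref{thm:main}. If it holds, that theorem gives an acceptable falsification contract \(G\) and a prior \(P\) with \(v_G(\mu(P))<0\). Again \(P\in\mathcal Q\). By \eqref{eq:lip},
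\begin{align*}
h(\beta)&\leq v_G(\mu(P))+\sup_{E\in\mathcal E}\{R\,J(E,P)-\beta\,C(E,P)\}\\
&\leq v_G(\mu(P))+R\sup\{J(E,P)\colon C(E,P)\leq R/\beta\}.
\end{align*}
Because information is costly, the last term vanishes as \(\beta\to\infty\). Thus \(h(\overline\beta)<0\leq h(1)\) for large \(\overline\beta\), and \eqref{eq:drop} holds for \(G\). The change \eqref{eq:rescale} turns \((u,d,\nu)\) into \(((u-k)/\beta,\,d/\beta,\,\nu)\), whose payment is positive because \(k<h(\beta)\leq u\). Under Assumption \(A\), we can start from the contract with equal fines given by \citet[Theorem~1]{wz}.
\end{proof}

The idea is easiest to see when \(\phi(c)=\lambda c\). Per unit of stake, a charlatan earns what an expert would earn if the stakes were divided by \(\lambda\). Alice starts from a contract that screens charlatans who cannot learn, and divides its stakes by \(\lambda\) repeatedly. Eventually learning is no longer worthwhile, so at some step the worst-off expert's payoff per unit of stake must fall. The stakes just before that step separate the two types.\footnote{Locating one good step in a chain whose endpoints differ is the device known in cryptography as a hybrid argument.} To find them, Alice must know the technology, whereas in Theorem~\ref{thm:main} she can screen knowing only \(\nu\), \(\varepsilon\), \(\eta\), and \(K\).

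We next give the charlatan an arbitrary technology, unrelated to the expert's. Only the expert's technology is restricted.

\begin{assumptionC}
For each \(E=(S,\chi)\in\mathcal E\), the probability of every measurable set of signals is continuous in \(\tau\), and \(C(E,\cdot)\) is finite, continuous, and concave on \(\Delta(T)\).
\end{assumptionC}

The first requirement is automatic when \(T\) is finite. The second holds for finite costs that do not depend on the prior, and for mutual information with finitely many models and signals.

Fix a finite message set \(M\). A \emph{procedure} is a finite lottery over pairs consisting of an experiment and a measurable rule from its signals to \(\Delta(M)\). Under a prior \(Q\), a procedure \(a\) generates a joint distribution \(p_a(Q)\in\Delta(M\times\Omega)\) of the message and the outcome, at an expected cost \(c_a(Q)\). Let \(\widehat Z_P\) be the closure of the set of pairs \((p_b(P),c)\), where \(b\) is a procedure of the charlatan and \(c\in\mathbb R\) is at least its expected cost to him under \(P\). This set is nonempty, and it is convex because procedures can be mixed. The charlatan's \emph{cost of imitating} \(p\) is
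\[
\kappa_P(p)\coloneqq\inf\{c\colon(p,c)\in\widehat Z_P\},\qquad\text{with }\inf\emptyset=\infty.
\]
For any contract with message set \(M\),
\begin{equation}\label{eq:support}
\widehat W_G(P)=\sup\{t\cdot p-c\colon(p,c)\in\widehat Z_P\}.
\end{equation}

\begin{theorem}\label{thm:general}
Suppose Assumption \(C\) holds. Fix any charlatan technology and any \(P\in\Delta(T)\). There is an acceptable contract with \(\widehat W_G(P)<0\) if and only if the expert has a procedure \(a\), for some finite message set, such that
\begin{equation}\label{eq:imitate}
\kappa_P(p_a(Q))>c_a(Q)\quad\text{for every }Q\in\Delta(T)\text{ with }\mu(Q)=\mu(P).
\end{equation}
If the models in \(T\) are linearly independent, \eqref{eq:imitate} is the single inequality \(\kappa_P(p_a(P))>c_a(P)\).
\end{theorem}

\begin{proof}
Suppose \(G\) is acceptable and \(\widehat W_G(P)=-3\zeta<0\). By Proposition~\ref{prop:limits}(i), \(W_G\geq0\) at point masses as well. Keep finitely many messages, chosen so that each original transfer vector is within \(\zeta\) of a retained one in every coordinate, and add \(2\zeta\) to all transfers. This raises \(v_G\) by between \(\zeta\) and \(2\zeta\). We may therefore assume that \(M\) is finite, that \(W_G>0\) on \(\Delta(T)\), and that \(\widehat W_G(P)<0\).

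For an expert procedure \(a\), let \(f_a(Q)=t\cdot p_a(Q)-c_a(Q)\). The map \(p_a\) is affine. It is continuous by Assumption \(C\), since reporting rules are uniform limits of simple functions. So \(f_a\) is continuous and convex. The open sets \(\{f_a>0\}\) cover the compact set \(\Delta(T)\), and hence those of finitely many procedures \(a_1,\ldots,a_k\) do. The convex set
\[
\{y\in\mathbb R^k\colon\text{for some }Q\in\Delta(T),\ y_j\geq f_{a_j}(Q)\text{ for all }j\}
\]
is then disjoint from the nonpositive orthant. Separating the two gives probabilities \(w_1,\ldots,w_k\) with \(\sum_jw_jf_{a_j}\geq0\) on \(\Delta(T)\). Let \(a\) follow \(a_j\) with probability \(w_j\). By \eqref{eq:support}, for every \(Q\),
\[
\kappa_P(p_a(Q))\geq t\cdot p_a(Q)-\widehat W_G(P)>t\cdot p_a(Q)\geq c_a(Q).
\]

Conversely, suppose \(a\) satisfies \eqref{eq:imitate}, and let
\[
Z\coloneqq\{(p_a(Q),c)\colon Q\in\Delta(T),\ 0\leq c\leq c_a(Q)\}.
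\]
This set is compact by continuity, and it is convex because \(c_a\) is concave. It is also disjoint from \(\widehat Z_P\). When \(\mu(Q)=\mu(P)\), this follows from \eqref{eq:imitate}. Otherwise, \(p_a(Q)\) has outcome marginal \(\mu(Q)\), while every distribution appearing in \(\widehat Z_P\) has outcome marginal \(\mu(P)\).

Separate \(Z\) strictly from the closed convex set \(\widehat Z_P\). Since the entries of \(p\) sum to one, a constant can be absorbed into the coefficients of \(p\). After scaling, we obtain \(x\in\mathbb R^{M\times\Omega}\) and \(\beta\in\mathbb R\) with
\[
x\cdot p-\beta c\geq1\ \text{ on }Z,\qquad x\cdot p-\beta c\leq-1\ \text{ on }\widehat Z_P.
\]
Costs in \(\widehat Z_P\) are unbounded above, so \(\beta\geq0\). Increase \(\beta\) slightly. The second inequality survives because \(c\geq0\), and the first expression stays positive because \(Z\) is bounded. Now set \(t=x/\beta\). Every expert earns a positive payoff by following \(a\), and \eqref{eq:support} gives \(\widehat W_G(P)\leq-1/\beta<0\).

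Finally, if the models are linearly independent, \(\mu(Q)=\mu(P)\) forces \(Q=P\).
\end{proof}

Side bets on the outcome allow Alice to compensate experts whose beliefs about it differ from the charlatan's. What remains is to distinguish him from the experts who share his belief. With linearly independent models there is only one such expert, and an advantage at that single prior is enough.

\begin{corollary}\label{cor:blackwell}
Let the models be linearly independent. Apart from the null experiment, suppose the expert has one experiment \(E\), whose cost is bounded across priors, and the charlatan has one experiment \(F\), which is free. If both have finitely many signals, then some contract screens charlatans if and only if \(E\) is not a garbling of \(F\).
\end{corollary}

\begin{proof}
If \(E\) is a garbling of \(F\) and \(G\) is acceptable, then \(\widehat W_G\geq W_G\geq0\) at every prior, where Proposition~\ref{prop:limits}(i) covers point masses. Otherwise, replace the cost of \(E=(S,\chi)\) by a constant upper bound. This makes acceptance harder and ensures Assumption \(C\). Let \(P\) have full support, and let \(a\) run \(E\) and report its signal. The distributions the charlatan can generate are those of the garblings \(\chi'\) of \(F\), and they form a compact set. If \(p_a(P)\) were one of them, then \(\sum_\tau P(\tau)[\chi(s\mid\tau)-\chi'(s\mid\tau)]\,\tau=0\) for every \(s\). Linear independence would give \(\chi=\chi'\), a contradiction. So \(\kappa_P(p_a(P))=\infty\), and Theorem~\ref{thm:general} applies.
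\end{proof}

\citet{wz} caution that a more informative experiment need not help under their contract. Corollary~\ref{cor:blackwell} shows that with linearly independent models, another contract detects it. Independence cannot be dropped, as the three-model example after Theorem~\ref{thm:main} shows.

\subsection{Discussion}

\paragraph{Which charlatans reject.} No acceptable contract is strictly rejected at every prior \citep[Proposition~1]{wz}. We can say exactly how close Alice can come when the charlatan cannot learn. Since \(v_G\) is convex, it suffices to consider convex sets of beliefs.

\begin{proposition}\label{prop:sets}
Let \(\Gamma\subseteq D\) be nonempty, compact, and convex.
\begin{enumerate}
\item Some acceptable contract has \(v_G<0\) on \(\Gamma\) if and only if there are \(\varepsilon>0\) and \(K\in\mathbb R_+\) such that each \(Q\in\mathcal Q\) has an experiment, possibly null, with \(\Ex_{E,Q}\dist(\mu^s,\Gamma)\geq\varepsilon\) and \(C(E,Q)\leq K\).
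\item Suppose that, for each \(N\), the expert can observe \(N\) independent draws from \(\tau\) at a cost bounded across priors. Then such a contract exists if and only if \(\Gamma\cap T=\emptyset\).
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose \(G\) is acceptable and \(\max_\Gamma v_G=-2\zeta<0\). By \eqref{eq:lip}, \(v_G\leq-2\zeta+R\dist(\cdot,\Gamma)\). Each expert has an experiment with net payoff at least \(-\zeta\), and it satisfies
\[
\zeta+C(E,Q)\leq R\,\Ex_{E,Q}\dist(\mu^s,\Gamma)\leq R.
\]
Take \(\varepsilon=\zeta/R\) and \(K=R\). For the converse, let \(M=[0,1]^n\), \(d=(K+1)/\varepsilon\), and
\[
t(m,\omega_i)=d\Bigl(m_i-\max_{\rho\in\Gamma}\rho\cdot m\Bigr)-1.
\]
By the minimax theorem, \(v_G=d\dist(\cdot,\Gamma)-1\). This is negative on \(\Gamma\), and every expert earns at least \(d\varepsilon-1-K=0\).

In (ii), necessity is Proposition~\ref{prop:limits}(i). For sufficiency, the empirical distribution of \(N\) draws has expected squared Euclidean error at most \(1/N\), and the posterior mean \(\mu^s\) does no worse. By Cauchy--Schwarz, \(\Ex_{E,Q}\|\mu^s-\tau\|\leq\frac12\sqrt{n/N}\). So \(\Ex_{E,Q}\dist(\mu^s,\Gamma)\geq\dist(T,\Gamma)-\frac12\sqrt{n/N}\) for every \(Q\), and (i) applies when \(N\) is large.
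\end{proof}

With two models and the sampling technology in (ii), for instance, one contract repels every charlatan except those within an arbitrarily small prescribed distance of certainty.

\paragraph{The size of the markup.} A small markup can shrink the set of charlatans who reject, and in a standard case we can compute by how much. Let there be two models, let \(q\) be the probability of the second, and let \(H\) be binary entropy in bits. Every finite experiment is available, at a cost equal to the expected reduction in \(H\), and \(\phi(c)=\lambda c\) with \(\lambda>1\). For \(0<q_0<1/2\), some acceptable contract is strictly rejected at every \(q\in[q_0,1-q_0]\) if and only if
\[
\lambda H(q_0)>1.
\]
A ten percent markup thus lets Alice repel all priors in \([0.33,0.67]\).

To prove this, write \(v_G\) as a function \(v\) of \(q\). By the usual concavification argument \citep{kg}, the expert's value is \(\cav(v+H)-H\) and the charlatan's is \(\psi-\lambda H\), where \(\psi=\cav(v+\lambda H)\) and \(\cav\) denotes the concave envelope. If \(\lambda H(q_0)>1\), take \(0<\zeta<\lambda H(q_0)-1\) and a piecewise linear convex \(v\) between \(1-\lambda H\) and \(1-\lambda H+\zeta\). A contract with one message for each piece implements it. The expert earns at least \(1-H(q)\geq0\) by learning the model. The charlatan earns at most \(1+\zeta-\lambda H(q)\), which is negative on the interval.

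Conversely, suppose an acceptable contract is strictly rejected on the interval, so that \(v<0\) there. Let \(\ell\) be the affine function that agrees with \(\psi\) at \(q_0\) and \(1-q_0\). Then \(\ell(1/2)<\lambda H(q_0)\), and concavity gives \(v+H\leq\psi\leq\ell\) outside the interval. The expert with prior \(1/2\) has an optimal experiment, and \(v+H=\cav(v+H)\) at each of its posteriors. At such a posterior \(v\) equals the expert's value, which is nonnegative, so the posterior lies outside the interval. Therefore \(1=H(1/2)\leq\cav(v+H)(1/2)\leq\ell(1/2)<\lambda H(q_0)\).

\paragraph{The number of messages.} Falsification contracts use \(n\) messages, and fewer do not always suffice. Let \(T\) be the boundary of \(\Delta(\Omega)\), so that one draw at a bounded cost makes screening possible. Consider a contract with transfer vectors \(x_1,\ldots,x_k\), where \(k<n\), and suppose \(v_G(\nu)<0\). The \(k\) equations \(\sum_iz_i=0\) and \(x_j\cdot z=0\) for \(j<k\) have a solution \(z\neq0\). Choose its sign so that \(x_k\cdot z\leq0\). Then \(v_G\) stays negative as we move from \(\nu\) in the direction \(z\) until we reach \(T\). By Proposition~\ref{prop:limits}(i), the contract is not acceptable.

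\paragraph{Risk aversion.} Suppose both types share a known, strictly increasing, concave utility \(U\colon\mathbb R\to\mathbb R\) with \(U(0)=0\), and information costs are subtracted from expected utility. The range of \(U\) is \((-\infty,\sup U)\). Measured in utility, the feasible contracts are therefore those whose largest transfer is below \(\sup U\). By Theorem~\ref{thm:main}, a charlatan who cannot learn can be screened if and only if \(u^*<\sup U\).

\paragraph{Concavity in the prior.} Theorems~\ref{thm:main} and~\ref{thm:markup} do not need concavity, but it cannot be dropped from Theorem~\ref{thm:general}. Take two models. The expert can learn the model at cost \(1+48(q-1/2)^2\). The charlatan can learn it at cost \(2\), or observe for free a binary signal that is correct with probability \(3/4\) under each model. At \(q=1/2\), reporting the true model costs the expert \(1\) and costs \(2\) to imitate, so \eqref{eq:imitate} holds. Yet this charlatan accepts every acceptable contract. If \(v\geq0\) at both \(1/4\) and \(3/4\), he uses the free signal. If not, the gross payoff from learning the model is at least \(4\) at one of these priors and at least \(0\) at the other. It is affine in \(q\), so it is at least \(2\) at \(q=1/2\).

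\section{Conclusion}

A contract can screen a charlatan who cannot learn exactly when, near some belief, all experts can move their beliefs by a fixed amount at a bounded cost. Asking Bob to rule out one outcome is then enough. If information is costly, the same condition and the same kind of contract work against a charlatan who pays only slightly more for the expert's experiments. Under continuity and concavity of the expert's technology, screening an arbitrary charlatan comes down to whether he can imitate the expert as cheaply. The contracts we use against charlatans who learn rely on detailed knowledge of costs, and it would be useful to know how little of that knowledge Alice needs.

\end{document}
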